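\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{NoisyGD under Near-perfect Neural Collapse:\\ A Proof by One Chernoff Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{wang2024} bounded the misclassification error of one step of noisy gradient descent (NoisyGD) on $p$-dimensional features within $\ell_\infty$-distance $\beta$ of Neural Collapse. Their bound is dimension-independent when $\beta^2p\le1$. We prove both inequalities of their theorem, with better constants, by estimating one exponential moment of the margin. The proof uses only Markov's inequality, the Gaussian moment generating function, and $\cosh t\le e^{t^2/2}$.

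The same estimate gives an explicit sample complexity for all parameter values. It recovers the rates in their theorem when the privacy parameter is bounded and either the coordinates are independent or $\beta^2p$ is bounded. Counterexamples show that those rates are false if either restriction is dropped.
\end{abstract}

\section{Introduction}

Fine-tuning the last layer of a pre-trained network with differential privacy (DP) can be very accurate even when that layer is wide \citep{de2022}. \citet{wang2024} explained this through Neural Collapse \citep{papyan2020}, the tendency of the features of a class to gather at one point. Their main result is the theorem ``misclassification error for NoisyGD'' in their Section~3.1.1. For $n$ samples and privacy parameter $\rho$, it bounds the error of one step of NoisyGD by
\begin{equation}\label{eq:old1}
\exp\left(-\frac{n^2\rho}{2(1+\beta^2p)^2}\right)+\exp\left(-\frac{n}{8(\beta^4p^2+\frac13\beta^2p)}\right),
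\end{equation}
and, when the deviations from collapse have independent coordinates, by
\begin{equation}\label{eq:old2}
\exp\left(-\frac{n^2\rho}{2(1+\beta^2p)^2}\right)+\exp\left(-\frac{n}{8(\beta^4p+\frac13\beta^2)}\right).
\end{equation}

The only earlier proof we know is the original one. It first treats non-private gradient descent (GD) with Bernstein's inequality, once for each hypothesis. It then splits on whether the sampling fluctuation removes half of the expected margin. The Bernstein argument is repeated on one side of the split, and a Gaussian tail bound is used on the other. The split also has a cost: with the correct Gaussian tail it gives only half of the privacy exponent in \eqref{eq:old1} and \eqref{eq:old2}.\footnote{Appendix~A.2 of \citet{wang2024} bounds $\Pr[\cN(0,w^2)<-n/2]$ by $e^{-n^2/(4w^2)}$. The best constant valid for all $n/w$ is $8$, not $4$. Theorem~\ref{thm:main} shows that the stated inequalities are nevertheless true.}

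This leaves two questions.
\begin{enumerate}
\item \emph{Is there a direct proof, with no splitting, that reaches the stated constants?}
\item \emph{Which sample complexity do these inequalities give?}
\end{enumerate}

\subsection{Contributions of this paper}

Once the test point is fixed, the privacy noise is one more independent sub-Gaussian summand of the margin. It therefore needs no separate treatment.

\begin{itemize}
\item Theorem~\ref{thm:main} strengthens both \eqref{eq:old1} and \eqref{eq:old2} for all $n,p,\beta,\rho$. Its complete proof, in Appendix~\ref{app:main}, quotes no concentration inequality. The bounds for GD are its noiseless case.
\item The sample complexity can be read off from the exponent (Table~\ref{tab:rates}). Proposition~\ref{prop:lower} shows that our two changes to the earlier rates are necessary.
\item \citet{wang2024} take the feature shifts to be orthogonal to the class means, and so does Theorem~\ref{thm:main}. This convention is a real hypothesis. Theorem~\ref{thm:robust} relaxes it by the same proof.
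\end{itemize}

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c}
\toprule
Shift vectors & Rate in the earlier theorem & Sufficient $n$, by Theorem~\ref{thm:main}\\
\midrule
General & $O\big(p\beta^2L+G^4\sqrt L/\rho\big)$ & $2p^2\beta^4L+G^2\sqrt{L/\rho}$\\[2pt]
Independent coordinates & $O\big(p\beta^4L+G^4\sqrt L/\rho\big)$ & $2p\beta^4L+G^2\sqrt{L/\rho}$\\
\bottomrule
\end{tabular}
\caption{Sample complexity of NoisyGD for error $\gamma$, with $L=\log(1/\gamma)$ and $G^2=1+\beta^2p$. The summary table of \citet{wang2024}, unlike their theorem, already lists a privacy term of order $G^2\sqrt{L/\rho}$.}
\label{tab:rates}
\end{table}

\section{Preliminaries and Problem Setup}\label{sec:setup}

This section fixes the model, which is that of \citet[Section~3.1.1 and Appendix~A]{wang2024}, and credits the tools we use.

\paragraph{Symbols and notations.}
We write $v^j$ for the $j$-th coordinate of $v\in\R^p$, $e_1$ for the first basis vector, and $\Phi$ for the standard normal distribution function. A random vector $v$ is \emph{symmetric} if $v$ and $-v$ have the same law. We read $\exp(-n/0)$ as $0$.

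\paragraph{Approximate Neural Collapse.}
The labels are $\pm1$ and the perfect features are $\pm e_1$. The training points $(x_i,y_i)$, $1\le i\le n$, and the test point $(x,y)$ satisfy
\[
y_ix_i=e_1+v_i,\qquad yx=e_1+v,
\]
where the shift vectors $v,v_1,\dots,v_n$ are i.i.d.\ and symmetric, with
\[
\|v\|_\infty\le\beta,\qquad v^Te_1=0.
\]
Symmetry lets us absorb the label into the shift, so the classes need not be balanced. Every feature has Euclidean norm at most $G=\sqrt{1+\beta^2p}$. \citet{wang2024} impose $v^Te_1=0$ at the start of their Appendix~A, and their value of $G$ relies on it.

\paragraph{Noisy gradient descent.}
The gradient of the cross-entropy loss $\log(1+e^{-y\theta^Tx})$ at $\theta=0$ is $-yx/2$. With the factor $1/2$ absorbed into the step size $\eta>0$, one step from zero gives
\[
\widehat\theta=\eta\Big(\sum_{i=1}^ny_ix_i+\xi\Big),\qquad \xi\sim\cN(0,\sigma^2I_p),\qquad \sigma^2=\frac{G^2}{2\rho},
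\]
where $\xi$ is independent of the training and test data. This is the Gaussian mechanism calibrated to $\rho$-zero-concentrated DP, or $\rho$-zCDP \citep{bun2016}. GD is the case $\sigma=0$.

\paragraph{Misclassification error.}
Let $\Err_n=\Pr[y\widehat\theta^Tx<0]$, the probability being over the training set, the noise and the test point. For $\gamma\in(0,1)$, the sample complexity $N(\gamma)$ of this predictor is the least $n\ge1$ with $\Err_n\le\gamma$. We put $L=\log(1/\gamma)$.

\paragraph{Earlier techniques.}
The exponential moment method is classical \citep{chernoff1952,hoeffding1963}, as are the inequality for $\cosh$ and the fact that sub-Gaussian variance parameters add under independence. We claim no new tool, only that one application to the whole margin suffices here. The classifier $\sum_iy_ix_i$ was studied by \citet{servedio1999}. \citet{schmidt2018} analyzed classifiers of this form, without privacy, by sub-Gaussian concentration in Gaussian and Bernoulli models. More recently, \citet{ding2025} studied NoisyGD for two-layer networks, also with data noise orthogonal to the signal.

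\section{Bounds on misclassification errors and their limits}\label{sec:results}

Section~\ref{sec:main} states the main bound and compares it with the earlier theorem. Section~\ref{sec:limits}, which the main bound does not use, examines the rates and the orthogonality hypothesis. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Bounds for stochastic shift vectors}\label{sec:main}

\begin{theorem}[misclassification error for NoisyGD]\label{thm:main}
Let $s^2=\beta^4p^2$ in general, or $s^2=\beta^4p$ if the coordinates of $v$ are independent. Then
\begin{equation}\label{eq:main}
\Err_n\le\exp\left(-\frac{n^2}{2ns^2+G^4/\rho}\right)
\le\max\left\{\exp\left(-\frac{n^2\rho}{2G^4}\right),\ \exp\left(-\frac{n}{4s^2}\right)\right\}.
\end{equation}
In particular, the bounds \eqref{eq:old1} and \eqref{eq:old2} hold under their respective hypotheses. Moreover, $\Err_n\le\gamma$ whenever
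\begin{equation}\label{eq:sample}
n\ge2s^2L+G^2\sqrt{L/\rho}.
\end{equation}
\end{theorem}

\paragraph{Remark.}
If $\beta^2p\le1$, then $s^2\le1$ and $G^2\le2$, so $n\ge2L+2\sqrt{L/\rho}$ suffices in every dimension. For GD, the proof with $\sigma=0$ gives $\Err_n\le e^{-n/(2s^2)}$, which implies both exponential bounds of \citet{wang2024} for that algorithm.

\paragraph{Recovering the earlier rates.}
Let $C$ be a constant. If $\rho\le CG^4$, and in particular if $\rho\le C$, then $G^2\sqrt{L/\rho}\le\sqrt C\,G^4\sqrt L/\rho$. So \eqref{eq:sample} gives the earlier rate for independent coordinates. If also $\beta^2p\le C$, then $p^2\beta^4\le Cp\beta^2$, which gives the earlier rate for general shifts. We do not prove those two rates without these restrictions, because they are then false, as we show next.

\subsection{Sharpness and shifts along the class mean}\label{sec:limits}

\begin{proposition}[lower bounds for NoisyGD]\label{prop:lower}
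Fix $\rho>0$, and let $\varepsilon$ be a uniform random sign.
\begin{enumerate}
\item[(a)] If $\beta=0$, then $N(\gamma)\sim\sqrt{L/\rho}$ as $\gamma\to0$.
\item[(b)] If $v=\varepsilon\beta(0,1,\dots,1)$ and $B=\beta^2(p-1)>1$, then $\liminf_{\gamma\to0}N(\gamma)/L\ge B^2$.
\item[(c)] If orthogonality is dropped and $v=2\varepsilon e_1$, then $\Err_n=1/2$ for every $n$.
\end{enumerate}
\end{proposition}

\paragraph{Remark.}
By (a), a bound $N(\gamma)\le C\sqrt L/\rho$ fails at $\beta=0$ once $\rho>C^2$. In (b) we have $p\beta^2\le2B$, so a bound $N(\gamma)\le C(p\beta^2L+G^4\sqrt L/\rho)$ fails once $B>2C$, whatever $\rho$ is. By (c), neither \eqref{eq:old1} nor \eqref{eq:old2} holds without some condition on $v^Te_1$. A much weaker condition than orthogonality preserves the form of the bound.

\begin{theorem}[non-orthogonal shifts]\label{thm:robust}
Replace $v^Te_1=0$ by $|v^Te_1|\le\tau<1$, and keep the definitions of $s$ and $G$. Then, for every noise level $\sigma>0$,
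\[
\Err_n\le\exp\left(-\frac{(1-\tau)^4n^2}{2ns^2+2\sigma^2G^2}\right).
\]
If $\sigma^2=G^2/(2\rho)$ and $\tau\le1/15$, then \eqref{eq:old1} and \eqref{eq:old2} hold unchanged.
\end{theorem}

\paragraph{Remark.}
When $\beta<1$ one can always take $\tau=\beta$. The squared norm of a feature is now at most $G^2+2\tau\le3G^2$, so $\sigma^2=(G^2+2\tau)/(2\rho)$ ensures $\rho$-zCDP. With this noise, \eqref{eq:sample} remains sufficient up to a factor depending only on $\tau$.

\section{Discussion and future work}

The two terms in the theorem of \citet{wang2024} come from the two parts of a single variance parameter, $ns^2+\sigma^2G^2$. Independence of the coordinates divides the sampling part by $p$ and leaves the privacy part alone. This accounts for the gap they observed between the shifts that GD and NoisyGD tolerate.

The proof uses the fact that the first iterate is linear in the data. Later iterates weight the samples in a data-dependent way, and we do not know an equally short argument for them. Proposition~\ref{prop:lower} concerns one-step NoisyGD only, and other private learners may do better on correlated shifts.

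\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Proofs of Section~\ref{sec:results}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Condition on the test shift $v$. The margin is
\[
M:=y\widehat\theta^Tx/\eta=n+\sum_{i=1}^nv_i^Tv+\xi^T(e_1+v).
\]
The middle sum consists of $k$ independent symmetric terms of absolute value at most $b$, where $kb^2=ns^2$. In general these are the $n$ terms $v_i^Tv$, with $b=\beta^2p$. For independent coordinates they are the $np$ terms $v_i^jv^j$, with $b=\beta^2$. Each such term $X$ satisfies
\[
\E e^{-\lambda X}=\E\cosh(\lambda X)\le e^{\lambda^2b^2/2},
\]
because $\cosh t=\sum_r t^{2r}/(2r)!\le\sum_r t^{2r}/(2^rr!)=e^{t^2/2}$. The last term of $M$ is an independent centered Gaussian of variance at most $\sigma^2G^2$. With $V=ns^2+\sigma^2G^2$ and $\lambda=n/V$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
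\Pr[M\le0\mid v]\le\E[e^{-\lambda M}\mid v]\le e^{-\lambda n+\lambda^2V/2}=e^{-n^2/(2V)}.
\end{equation}
Average over $v$. Since $2V=2ns^2+G^4/\rho\le\max\{4ns^2,\,2G^4/\rho\}$, this proves \eqref{eq:main}. Finally, \eqref{eq:sample} gives $n^2\ge2ns^2L+nG^2\sqrt{L/\rho}\ge2VL$, so $\Err_n\le e^{-L}=\gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Here $M\sim\cN(n,1/(2\rho))$, so $\Err_n=\Phi(-n\sqrt{2\rho})$. The claim follows from $\log\Phi(-t)\sim-t^2/2$ as $t\to\infty$.

\medskip\noindent
(b) Here $v_i^Tv=B\varepsilon_i$ for independent uniform signs $\varepsilon_i$. Given all the shifts, the Gaussian term of $M$ is negative with probability $1/2$. Hence
\[
\Err_n\ge\tfrac12\Pr\Big[\sum_{i=1}^n\varepsilon_i\le-n/B\Big]>0
\]
for every $n$, and so $N(\gamma)\to\infty$ as $\gamma\to0$. Cram\'er's theorem for signs \citep[Section~2.2]{dembo1998} states that, for $0<t<1$,
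\[
-\frac1n\log\Pr\Big[\sum_{i=1}^n\varepsilon_i\le-tn\Big]\longrightarrow I(t):=\frac{1+t}{2}\log(1+t)+\frac{1-t}{2}\log(1-t).
\]
Since $\log(1\pm t)\le\pm t$, we have $I(t)\le t^2$. Taking $t=1/B$ gives
\[
L\le-\log\Err_{N(\gamma)}\le N(\gamma)\big(B^{-2}+o(1)\big).
\]

\medskip\noindent
(c) The vector $yx$ equals $3e_1$ or $-e_1$ with equal probability, independently of $\widehat\theta$. Almost surely $\widehat\theta^Te_1\ne0$, so exactly one of the two has negative margin. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

Write $v=ae_1+u$ and $v_i=a_ie_1+u_i$, with $u$ and $u_i$ orthogonal to $e_1$. Condition on $v$, and put
\[
c=\frac{1-\tau}{1+a}\in(0,1],\qquad w=c(e_1+v)=(1-\tau)e_1+cu.
\]
Since $1+a_i\ge1-\tau$, the margin $M=y\widehat\theta^Tx/\eta$ satisfies
\[
cM\ge(1-\tau)^2n+\sum_{i=1}^nu_i^T(cu)+\xi^Tw.
\]
The $u_i$ are i.i.d.\ and symmetric with $\|u_i\|_\infty\le\beta$, and they have independent coordinates if $v$ does. Also $\|cu\|_\infty\le\beta$ and $\|w\|_2\le G$. So the calculation \eqref{eq:chernoff} applies to the right-hand side, with the same $V$, with constant term $(1-\tau)^2n$, and with $\lambda=(1-\tau)^2n/V$. This proves the first claim.

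For the second claim, note that $(14/15)^4>3/4$ and $2ns^2+G^4/\rho\le\frac34\max\{8ns^2,\,2G^4/\rho\}$. Hence
\[
\Err_n\le\max\big\{e^{-n^2\rho/(2G^4)},\ e^{-n/(8s^2)}\big\},
\]
which is at most \eqref{eq:old1} or \eqref{eq:old2}, according to the choice of $s$. \qed

\end{document}
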